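\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\one}{\mathbf{1}}
\title{Simultaneous approximation by several schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On $m$ unrelated machines, one schedule approximates all feasible schedules within a factor $\sqrt m$ in every prefix sum of the sorted loads, and this order is best possible. We determine exactly how many schedules are needed to pass each barrier $m^{1/n}$. For fixed $k$ and $n$, the worst-case ratio of $k$ schedules is $o(m^{1/n})$ if and only if
\[
k\ \ge\ W_n=\frac1{2(n+1)}\sum_{d\mid n+1,\ d\text{ odd}}\varphi(d)\,2^{(n+1)/d}.
\]
This holds for non-preemptive, preemptive and fractional processing. We also find the order of the ratio for all $k\le5$ and for infinitely many other $k$. Two or three schedules give $\Theta(m^{1/4})$, and four or five give $\Theta(m^{1/5})$. The optimality of our lower-bound instances follows from a Sperner theorem for lattice paths with a free starting height.

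\medskip\noindent{\bf Keywords.} scheduling; simultaneous approximation ratio; lower bound; Sperner property
\end{abstract}

\section{Introduction}

Different measures of load balance can favor very different schedules. \citet{W13} asked how well one schedule can stand in for all feasible ones, and measured this by the weak simultaneous approximation ratio (WAR). On $m$ related or unrelated machines he placed this ratio between $(\sqrt m+1)/2$ and $\sqrt m$. So with one schedule, only the constant in his bound can be improved. We ask how far the exponent can be lowered by keeping $k$ schedules.

Approximation in prefix sums was studied by \citet{KK06} and \citet{GM06}. Sets of several solutions were studied under the name of portfolios by \citet{GMS23}, which is the closest earlier work. Extending an argument of \citet{CS19}, they showed that every set of nonnegative vectors in dimension $m$ has a $(1+\varepsilon)$-approximate portfolio of size $\mathrm{poly}(m^{1/\varepsilon})$ for all symmetric monotone norms. They constructed vector sets that need size $m^{\Omega(1/\log\log m)}$ even for ratio $O(\log m)$. That construction uses an antichain of integer sequences, an idea we reuse. They also gave nearly matching bounds for ordered norms with identical jobs on related machines. These results estimate the growth of the portfolio size or of its logarithm. For the ratios $m^{1/n}$ we determine the size itself.

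An instance $\mathcal I$ has $m\ge2$ machines, at least one job, and positive processing times. The load of a machine is the time at which it finishes its work. Let $\sigma_i(S)$ be the sum of the $i$ largest loads in a schedule $S$. We define $s_k^*(\mathcal I)$ as the infimum of those $\alpha$ for which there are feasible schedules $S_1,\dots,S_k$ with the following property: for every feasible schedule $T$, some $S_h$ satisfies
\[
\sigma_i(S_h)\le\alpha\,\sigma_i(T)\qquad\text{for all }i=1,\dots,m.
\]
For a scheduling problem $\mathcal P$, put $WAR_k(\mathcal P)=\sup_{\mathcal I}s_k^*(\mathcal I)$. Then $WAR_1$ is Wan's ratio. Also, $s_k^*(\mathcal I)$ is the best ratio of a portfolio of size $k$ for all symmetric monotone norms. Indeed, these norms respect domination in prefix sums, and $\max_i\sigma_i(\cdot)/\sigma_i(T)$ is one of them.

Following Wan, we write $Rm(NP)$, $Rm(PP)$ and $Rm(FP)$ for unrelated machines with non-preemptive, preemptive and fractional processing. In the last mode, parts of one job may run at the same time. With $\varphi$ denoting Euler's function, let
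\[
W_n=\frac1{2(n+1)}\sum_{d\mid n+1,\ d\text{ odd}}\varphi(d)\,2^{(n+1)/d}.
\]
This is the size of the largest Varshamov--Tenengolts code of length $n$; see \citet{S02}. For each of the three problems we prove
\[
WAR_k\ge\frac{\lfloor m^{1/n}\rfloor}{(n+2)W_n}\quad\text{if }k<W_n,
\qquad
WAR_k\le m^{(1-2^{-n})/n}\quad\text{if }k\ge W_n.
\]
The lower bound has the right order at $k=W_n-1$ when $n=2$ or $n\ge4$. Table~\ref{tab} lists the first cases. In particular, a second schedule halves the exponent, while a third does not lower it at all.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
$n$&2&3&4&5&6&7&8&9\\ \hline
least $k$ with $WAR_k=o(m^{1/n})$&2&2&4&6&10&16&30&52\\ \hline
$WAR_k=\Theta(m^{1/n})$ proved for $k=$&1&--&2, 3&4, 5&9&15&29&51\\ \hline
\end{tabular}
\caption{Unrelated machines, in each processing mode, for fixed $k$ and $m\to\infty$}\label{tab}
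\end{table}

Our upper bounds are existence statements and hold for every machine type. Our lower bounds are for unrelated machines only. For the remaining values of $k$, beginning with $k=6$, we confine the exponent to an interval $[\frac1{n+1},\frac1n)$ but do not determine it.

Section 2 proves that $W_n$ is the width of a poset of lattice paths. Section 3 derives the upper bounds, and Section 4 constructs the matching instances.

\section{Lattice paths}

Fix $n\ge1$ and put $N=n+1$. A \emph{path} is an integer vector $r=(r_0,\dots,r_n)$ with $r_i-r_{i-1}\in\{0,1\}$ for $1\le i\le n$. The starting height $r_0$ is arbitrary. Paths are ordered coordinatewise, and $\rk(r)=\sum_ir_i$ is the \emph{rank}. The \emph{translates} of $r$ are the paths $r+c\one$ with $c\in\ZZ$. There are $2^n$ classes of translates.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] Exactly $W_n$ paths have rank $0$.
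\item[(b)] If $r<r'$, there is a path $r''$ with $r<r''\le r'$ and $\rk(r'')=\rk(r)+1$. Hence every path lies below a path of any larger rank and above a path of any smaller rank.
\end{itemize}
\end{lemma}
\begin{proof}
(a) With $x_i=r_i-r_{i-1}$ we have $\rk(r)=Nr_n-\sum_i ix_i$. So paths of rank $0$ correspond to binary words with $\sum_i ix_i\equiv0\pmod N$. Their classical count is
\[
\frac1N\sum_{\zeta^N=1}\prod_{i=1}^n(1+\zeta^i)=W_n,
\]
because for $\zeta$ of order $d$ the product is $2^{N/d-1}$ if $d$ is odd and $0$ otherwise.

(b) Among the indices with $r_i<r'_i$, choose one that minimizes $r_i-i/2$. If $r_{i-1}=r_i-1$ or $r_{i+1}=r_i$, that neighboring index would be a better choice. So raising $r_i$ by one gives the required path. For the last assertion, compare a path with its translates.
\end{proof}

The paths of rank $0$ form an antichain, and we shall show that no antichain is larger. For paths with $r_0=0$, the analogous Sperner property is a theorem of \citet{S80}; see also \citet{P82}. We follow their principle of using linear operators that raise the order. On a cycle, the operator that moves one particle by one step is diagonal in a Fourier basis \citep[see][]{KS10}. It can be singular, however, because sums of roots of unity can vanish. The main work below is to overcome this.

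Fix $j$ with $0<j<N$, and consider the $j$-subsets $I$ of $\ZZ_N$. A \emph{jump of length $e$}, where $1\le e<N$, replaces an element $a+e\in I$ by $a\notin I$.

We also consider $j$-sets $Z$ of complex $N$-th roots of unity. Let $g(Z)$ be the number of $N$-th roots of unity $\eta$ with $\eta Z=Z$, and put $p_t(Z)=\sum_{\zeta\in Z}\zeta^t$. Let $d_Z(t)$ be the least $\ell$ such that $t\equiv t_1+\dots+t_\ell\pmod N$ with all $p_{t_s}(Z)\ne0$. If there is no such $\ell$, put $d_Z(t)=\infty$. Part (c) of the next lemma is in the spirit of the diameter bounds of \citet{SSS07} for integral circulant graphs.

\begin{lemma}\label{roots}
Let $e<N$ be a positive divisor of $N$.
\begin{itemize}
\item[(a)] If $u$ is a unit modulo $N$, then $p_{ut}(Z)\neq0$ if and only if $p_t(Z)\ne0$. Hence $d_Z(ut)=d_Z(t)$.
\item[(b)] We have $e\mid g(Z)$ if and only if $p_t(Z)=0$ for all $t$ not divisible by $e$.
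\item[(c)] If $p_t(Z)\ne0$ and $e'=\gcd(e,t)$, then $d_Z(e')\le2d_Z(e)+1$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the two power sums are Galois conjugate. For (b), Fourier inversion shows that $\eta Z=Z$ if and only if $\eta^tp_t(Z)=p_t(Z)$ for all $t$. Take $\eta$ of order $e$.

For (c), the integers $e/e'$ and $t/e'$ are coprime. Call them $\alpha$ and $\beta$, in an order that makes $\beta$ odd. We claim that there are units $u_1,u_2,u_3$ with
\[
(u_1+u_2)\alpha+u_3\beta\equiv1\pmod N.
\]
By the Chinese remainder theorem it suffices to work modulo a power of a prime $\lambda$. If $\lambda\nmid\beta$, take $(u_1,u_2,u_3)=(1,-1,\beta^{-1})$. Otherwise $2\alpha$ and $1-\beta$ are units, and we take $u_1=u_2=(1-\beta)/(2\alpha)$ and $u_3=1$. Multiplying the congruence by $e'$ and using (a) gives
\[
d_Z(e')\le\max\{2d_Z(e)+1,\ d_Z(e)+2\}=2d_Z(e)+1.\qedhere
\]
\end{proof}

Let $H$ be the $j$-th exterior power of $\mathbb C^{\ZZ_N}$. Wedge products of the unit vectors $\delta_a$ give an orthonormal basis $(\delta_I)$ of $H$. Wedge products of the vectors $f_\zeta=N^{-1/2}\sum_a\zeta^a\delta_a$ give a second orthonormal basis $(f_Z)$. We fix an order of the factors in each product. Inner products are conjugate-linear in the first argument.

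\begin{lemma}\label{operator}
Let $1\le e<N$, and let $c_0=0,c_1,\dots,c_\ell=e$ be distinct elements of $\ZZ_N$. There is an operator $D$ on $H$ with the following properties.
\begin{itemize}
\item[(a)] If $\langle\delta_{I'},D\delta_I\rangle\ne0$, then $I'$ arises from $I$ by a jump of length $e$. When $\ell=1$, the entry is $\pm1$ for every such jump.
\item[(b)] If $\langle f_{Z'},Df_Z\rangle\ne0$, then $|Z\setminus Z'|\le\ell$ and $\prod_{\zeta\in Z}\zeta=\prod_{\zeta\in Z'}\zeta$.
\item[(c)] $\langle f_Z,Df_Z\rangle=N^{1-\ell}\det\big(p_{c_{s'}-c_s}(Z)\big)_{0\le s<\ell,\ 0<s'\le\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\psi_a^*$ be left exterior multiplication by $\delta_a$, and let $\psi_a$ be its adjoint. Define
\[
D=\sum_{a\in\ZZ_N}\psi^*_{a+c_0}\cdots\psi^*_{a+c_{\ell-1}}\,\psi_{a+c_\ell}\cdots\psi_{a+c_1}.
\]
The term indexed by $a$ deletes $a+c_1,\dots,a+c_\ell$ and inserts $a+c_0,\dots,a+c_{\ell-1}$. Its net effect, when nonzero, is to replace $a+e$ by $a$, up to sign. This proves (a).

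Expanding the contractions gives
\[
\psi_{b_\ell}\cdots\psi_{b_1}f_Z=N^{-\ell/2}\sum_{R\subseteq Z,\ |R|=\ell}\pm\det(\zeta^{b_s})_{\zeta\in R,\,1\le s\le\ell}\ f_{Z\setminus R},
\]
where the sign depends only on $R$ and $Z$. Substitute this into
\[
\langle f_{Z'},Df_Z\rangle=\sum_a\big\langle\psi_{a+c_{\ell-1}}\cdots\psi_{a+c_0}f_{Z'},\ \psi_{a+c_\ell}\cdots\psi_{a+c_1}f_Z\big\rangle .
\]
Only pairs $R,R'$ with $Z\setminus R=Z'\setminus R'$ contribute. Such a pair depends on $a$ through the factor $(\prod_{\zeta\in R}\zeta/\prod_{\zeta\in R'}\zeta)^a$, whose sum over $a$ vanishes unless the two products agree. This proves (b). For $Z=Z'$ we have $R=R'$, and the Cauchy--Binet formula gives (c).
\end{proof}

\begin{lemma}\label{peel}
Let $\mathcal B$ be a nonempty family of $j$-sets of $N$-th roots of unity. There is an operator $D$ as in Lemma~\ref{operator}, with some jump length $e$, such that the matrix $(\langle f_{Z'},Df_Z\rangle)_{Z',Z\in\mathcal B}$ is diagonal and nonzero, and every $Z\in\mathcal B$ with a nonzero diagonal entry has $g(Z)=e$.
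\end{lemma}
\begin{proof}
Let $\mu$ be the least positive integer such that $p_\mu(Z)\ne0$ for some $Z\in\mathcal B$. Since $0<j<N$, Fourier inversion gives $\mu<N$. Since $\gcd(\mu,N)$ is a unit multiple of $\mu$ modulo $N$, Lemma~\ref{roots}(a) gives $\mu\mid N$.

Call a positive divisor $e$ of $\mu$ \emph{admissible} if
\[
d_Z(e)\le 2\mu/e-1\qquad\text{for some }Z\in\mathcal B.
\]
The divisor $\mu$ is admissible. Let $e$ be the least admissible divisor, let $Z_0$ be a witness, and put $\ell=d_{Z_0}(e)$. Let $c_0=0,c_1,\dots,c_\ell=e$ be the partial sums of a shortest representation of $e$ for $Z_0$. They are distinct, so they define an operator $D$.

By minimality of $\ell$, we have $p_{c_{s'}-c_s}(Z_0)=0$ whenever $s'\ge s+2$. Thus for $Z_0$ the matrix in Lemma~\ref{operator}(c) is triangular with nonzero diagonal, and $\langle f_{Z_0},Df_{Z_0}\rangle\ne0$.

Now suppose that $Z\in\mathcal B$ has a nonzero diagonal entry. A nonzero term of the determinant is a bijection $\beta:\{0,\dots,\ell-1\}\to\{1,\dots,\ell\}$ with $p_{c_{\beta(s)}-c_s}(Z)\neq0$ for all $s$. Iterating $\beta$ from $0$ reaches $\ell$ in at most $\ell$ steps, so $d_Z(e)\le\ell$. By Lemma~\ref{roots}(b), every summand in such a representation is divisible by $g(Z)$, so $g(Z)\mid e$. If $g(Z)\ne e$, there is a $t$ with $e\nmid t$ and $p_t(Z)\ne0$. Then $e'=\gcd(e,t)\le e/2$, and Lemma~\ref{roots}(c) gives
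\[
d_Z(e')\le2\ell+1\le4\mu/e-1\le2\mu/e'-1.
\]
This contradicts the choice of $e$. Hence $g(Z)=e$.

Finally, suppose that distinct $Z,Z'\in\mathcal B$ have a nonzero entry. By Lemma~\ref{operator}(b), the sets $R=Z\setminus Z'$ and $R'=Z'\setminus Z$ have a common size $v\le\ell\le2\mu-1$ and equal products. Their power sums of orders $1,\dots,\mu-1$ agree, by the choice of $\mu$. By Newton's identities, their elementary symmetric functions $E_i$ agree for $i\le\mu-1$. For $v$ numbers on the unit circle we have $E_{v-i}=E_v\overline{E_i}$, so the $E_i$ also agree when $v-i\le\mu-1$. As $v\le2\mu-1$, this covers every $i$. Hence $R=R'$, a contradiction.
\end{proof}

\begin{lemma}\label{perm}
There is a permutation $\pi_j$ of the $j$-subsets of $\ZZ_N$ such that each $\pi_j(I)$ arises from $I$ by a jump, and the lengths of these jumps add up to $\sum_{|Z|=j}g(Z)$.
\end{lemma}
\begin{proof}
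Apply Lemma~\ref{peel} to the family of all $j$-sets, remove the sets with nonzero diagonal entry, and repeat. This gives operators $D_1,\dots,D_q$ with jump lengths $e_1,\dots,e_q$. If $n_i$ sets are removed in round $i$, then $\sum_in_ie_i=\sum_Zg(Z)$.

Consider the polynomial $\det(y_1D_1+\dots+y_qD_q)$. In the basis $(f_Z)$, the operator $D_1$ is diagonal with $n_1$ nonzero entries. So the coefficient of $y_1^{n_1}$ is a nonzero constant times the principal minor of $y_2D_2+\dots+y_qD_q$ on the remaining sets. Continuing in this way, we see that $y_1^{n_1}\cdots y_q^{n_q}$ has a nonzero coefficient.

Now expand the same determinant in the basis $(\delta_I)$. Some permutation of the $j$-subsets contributes to this monomial. By Lemma~\ref{operator}(a), it consists of $n_i$ jumps of length $e_i$ for each $i$.
\end{proof}

\begin{theo}\label{width}
The set of paths can be partitioned into $W_n$ chains. Hence the largest antichain has exactly $W_n$ elements.
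\end{theo}
\begin{proof}
For a path $r$, let $I(r)\subseteq\ZZ_N$ consist of the indices $i\in\{1,\dots,n\}$ with $r_i-r_{i-1}=1$, together with $0$ if this is needed to make $|I(r)|$ odd. This identifies the classes of translates with the subsets of odd size.

We define a map $F$ on paths. If $I(r)=\ZZ_N$, put $F(r)=r+\one$. Otherwise let $j=|I(r)|$, and suppose that $\pi_j$ acts on $I(r)$ by replacing $a+e$ with $a$. Obtain $F(r)$ by adding $1$ to $r_a,\dots,r_{a+e-1}$, with indices taken modulo $N$. Among the cyclic differences $r_i-r_{i-1}$, this raises the one at $a$, lowers the one at $a+e$, and leaves the others unchanged. So $F(r)$ is a path, $I(F(r))=\pi_j(I(r))$, and the rank has grown by $e$.

The map $F$ commutes with translation and permutes the classes, so it is a bijection. Since $F(r)>r$, its orbits are chains whose ranks are unbounded in both directions. By Lemma~\ref{perm}, the rank increments of $F$, summed over the classes, total
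\begin{equation}\label{total}
\sum_{|Z|\text{ odd}}g(Z)=\sum_{d\mid N,\ d\text{ odd}}\varphi(d)2^{N/d-1}=NW_n.
\end{equation}
Here the full set of roots contributes $N$ when $N$ is odd. The first equality holds because a rotation of order $d$ fixes $2^{N/d-1}$ sets of odd size if $d$ is odd, and none otherwise.

Count the pairs $(r,h)$ with $h\in\{0,\dots,N-1\}$ and $\rk(r)\le h<\rk(F(r))$. Each orbit contributes $N$ pairs. Each class with increment $e$ contributes $e$ pairs, since translation by $\one$ changes the rank by $N$. By \eqref{total}, there are $W_n$ orbits. Lemma~\ref{basic}(a) supplies an antichain of this size.
\end{proof}

We need one refinement. An \emph{enumeration} is a list $(x_t)_{t\in\ZZ}$ of all paths, each appearing once, in which $x_s<x_t$ implies $s<t$. Put $U_t=\{x_s:s\ge t\}$, and let $A_t$ be the set of minimal elements of $U_t$.

\begin{lemma}\label{sweep}
Consider any enumeration.
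\begin{itemize}
\item[(a)] If $n=2$ or $n\ge4$, then $|A_t|\le W_n-1$ for some $t$.
\item[(b)] If $n=4$ or $n=5$, then $|A_t|\le W_n-2$ for some $t$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that $|A_t|=W_n$ for every $t$. Let $F$ be constructed as in Theorem~\ref{width}, from any permutations satisfying Lemma~\ref{perm}. Each $A_t$ meets each orbit of $F$, so $F(x_t)\in A_{t+1}$. Also $A_t\setminus\{x_t\}\subseteq A_{t+1}$ and $F(x_t)\notin A_t$. Hence $F(x_t)$ is the unique element of $A_{t+1}\setminus A_t$. In particular, $F$ does not depend on the choice of the permutations.

As $F(x_t)$ is minimal in $U_{t+1}$, no path lies strictly between $x_t$ and $F(x_t)$. By Lemma~\ref{basic}(b), every rank increment of $F$ is $1$. Then \eqref{total} forces $g(Z)=1$ for every $Z$ of odd size. So $N$ has no odd divisor above $1$, and our assumption on $n$ gives $8\mid N$.

It follows that exactly one permutation of the $3$-subsets of $\ZZ_N$ consists of jumps of length $1$, since any such permutation satisfies Lemma~\ref{perm}. Take $j=3$ and $\ell=e=1$ in Lemma~\ref{operator}. Part (a) of that lemma gives $\det D=\pm1$, while parts (b) and (c) give $\det D=\prod_{|Z|=3}p_1(Z)$. So each $p_1(Z)$ is a unit among the algebraic integers. But for a primitive eighth root of unity $\omega$, the sum $1+\omega+\omega^3=1\pm\sqrt{-2}$ has norm $3$. This is a contradiction.

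(b) We write paths as strings of digits. For $n=4$ let $z=12233$ and $J=\{0,2,4\}$. For $n=5$ let $z=223344$ and $J=\{1,3,5\}$. For $i\in J$, let $y_i$ be the path obtained by raising $z_i$ by one. Call a path $r$ \emph{exceptional} if $r\not\le z$ and $r\ge y_i$ for at most one $i\in J$.

We have $r\le z$ if and only if $r_i\le z_i$ for all $i\in J$, and $r\ge z$ if and only if $r_i\ge z_i$ for all $i\notin J$. So an exceptional path exceeds $z$ at some index of $J$, and either it does so at no other index of $J$ or it falls below $z$ at an index outside $J$. Going through the three indices of $J$ gives the following complete lists, with the $y_i$ in bold. For $n=4$:
\[
22222<22223<\mathbf{22233};\qquad \mathbf{12333};\qquad 01234<11234<\mathbf{12234}.
\]
For $n=5$:
\begin{gather*}
233334<\mathbf{233344};\qquad123444<\mathbf{223444};\\
012345<112345<122345<222345<\mathbf{223345};\\
233333<333333<333334<333344;\\
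123345<123445<123455<123456.
\end{gather*}
In both cases there are $W_n-1$ chains, and each $y_i$ is the top of one of them.

Let $x_{t-1}$ be the first of the three paths $y_i$ in the enumeration. Then $U_t$ contains the other two and contains no path $r\le x_{t-1}$. Consequently every element of $A_t$ is exceptional and lies outside the chain with top $x_{t-1}$. Hence $|A_t|\le W_n-2$.
\end{proof}

\section{Arbitrary machines}

Fix an instance $\mathcal I$, of any machine type and processing mode, and put $B=m^{1/n}$. We use only that the load vectors are nonnegative and that the makespan is bounded away from zero. The bounds of this section therefore hold for every nonempty set of vectors with these two properties.

For a schedule $S$, put $\sigma_0(S)=0$ and extend $i\mapsto\sigma_i(S)$ piecewise linearly to $[0,m]$. This function is concave and nondecreasing. Hence the \emph{profile}
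\[
u_S(x)=\log_B\sigma_{B^x}(S),\qquad 0\le x\le n,
\]
satisfies
\begin{equation}\label{lip}
0\le u_S(x')-u_S(x)\le x'-x\qquad\text{for }x\le x'.
\end{equation}
We also regard a path $r$ as a piecewise linear function on $[0,n]$, and define
\[
\theta(r)=\inf_S\ \max_{0\le x\le n}\big(u_S(x)-r(x)\big).
\]
This number is finite, since $\theta(r)\ge\inf_Su_S(0)-r_0$. The function $\theta$ is nonincreasing, and $\theta(r+\one)=\theta(r)-1$.

The next proof uses the corridor method of \citet{KT59} for covering Lipschitz functions.

\begin{lemma}\label{cover}
Let $a$ be real and $0\le\gamma<1$. Let $U$ be a set of paths with
\[
\{r:\theta(r)<a+\gamma\}\subseteq U\subseteq\{r:\theta(r)\le a\}.
\]
If $U$ has at most $k$ minimal elements, then $s_k^*(\mathcal I)\le m^{(1-\gamma)/n}$.
\end{lemma}
\begin{proof}
The coordinate $r_0$ is bounded below on $U$, so every element of $U$ lies above a minimal one. Fix $\varepsilon>0$. For each minimal element $q$, choose a schedule $S_q$ with $u_{S_q}\le q+a+\varepsilon$.

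Let $T$ be any feasible schedule. Put $v=u_T+1-a-\gamma$ and $r_i=\lfloor v(i)\rfloor$. By \eqref{lip}, $r$ is a path. We claim that $r\le v<r+1$ on $[0,n]$. Let $i-1\le x\le i$. If $r_i=r_{i-1}$, the claim follows from $v(i-1)\le v(x)\le v(i)$. If $r_i=r_{i-1}+1$, it follows from
\[
v(i)-(i-x)\le v(x)\le v(i-1)+(x-i+1).
\]

By the claim and continuity, $\max_x(u_T(x)-r(x))<a+\gamma$, so $r\in U$. Take a minimal element $q$ of $U$ with $q\le r$. Then
\[
u_{S_q}\le r+a+\varepsilon\le v+a+\varepsilon=u_T+1-\gamma+\varepsilon.
\]
Thus $\sigma_i(S_q)\le B^{1-\gamma+\varepsilon}\sigma_i(T)$ for all $i$. Let $\varepsilon$ tend to $0$.
\end{proof}

\begin{theo}\label{upper}
The following bounds hold for every instance $\mathcal I$ on $m$ machines.
\begin{itemize}
\item[(a)] If $k\ge W_n$, then $s_k^*(\mathcal I)\le m^{(1-2^{-n})/n}$.
\item[(b)] If $n=2$ or $n\ge4$, then $s_{W_n-1}^*(\mathcal I)\le m^{1/n}$.
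\item[(c)] $s_2^*(\mathcal I)\le m^{1/4}$ and $s_4^*(\mathcal I)\le m^{1/5}$.
\end{itemize}
\end{theo}
\begin{proof}
The function $\theta$ takes at most $2^n$ values modulo $1$. So some open interval $(a,a+2^{-n})$ contains no value of $\theta$. Apply Lemma~\ref{cover} with $\gamma=2^{-n}$ and $U=\{r:\theta(r)\le a\}$. The minimal elements of $U$ form an antichain, so Theorem~\ref{width} gives (a).

For (b) and (c), list the paths by decreasing value of $\theta$. Break ties by increasing rank, and then arbitrarily. The values of $\theta$ are unbounded in both directions, and only finitely many paths have their value in a given bounded interval. So this list is an enumeration. Each $U_t$ satisfies the hypothesis of Lemma~\ref{cover} with $a=\theta(x_t)$ and $\gamma=0$. Now apply Lemma~\ref{sweep}, using $W_4=4$ and $W_5=6$ for (c).
\end{proof}

\section{Unrelated machines}

It remains to force $W_n$ different schedules. Each job chooses its machine independently, so the instance must prevent a mixture of choices from serving two antichain elements at once. We achieve this by indexing the job types with the paths of rank $n$.

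\begin{lemma}\label{lower}
Let $\mathcal P\in\{Rm(NP),Rm(PP),Rm(FP)\}$ and $1\le k<W_n$. Then
\[
WAR_k(\mathcal P)\ge\frac{\lfloor m^{1/n}\rfloor}{(n+2)W_n}.
\]
\end{lemma}
\begin{proof}
Put $b=\lfloor m^{1/n}\rfloor$. Since $WAR_k\ge1$, we may assume $b\ge2$. For $h\le b^n$, the \emph{class} of machine $M_h$ is the least $i\geq 0$ with $h\le b^i$. Thus class $i$ has at most $b^i$ machines. The machines $M_h$ with $h>b^n$ are called \emph{spare}.

For each path $q$ of rank $n$, create $b^n$ jobs of \emph{type} $q$. Such a job has processing time $b^{q_i-n}$ on a machine of class $i$, and $m\,b^{q_0-n}$ on a spare machine. The types form an antichain, so there are at most $W_n$ of them.

We first construct a schedule $T_r$ for each path $r$ of rank $0$. For each type $q$ there is an index $j$ with $q_j\le r_j$, since otherwise $\rk(q)\ge n+1$. Give $b^{n-j}$ jobs of this type to each of $M_1,\dots,M_{b^j}$. These machines have class at most $j$, and $q$ is nondecreasing. So each of them receives load at most $b^{r_j-j}$ from this type. Any $b^i$ machines therefore receive from it a total load of at most
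\[
b^{\,r_j-j+\min\{i,j\}}\le b^{r_i}.
\]
Process the jobs without preemption or idle time. Then $T_r$ is feasible in all three modes, and
\begin{equation}\label{test}
\sigma_{b^i}(T_r)\le W_n\,b^{r_i},\qquad i=0,\dots,n.
\end{equation}

Next let $S$ be any feasible schedule, in any mode. Define
\[
\rho_i=\big\lfloor\log_b\big((n+2)\,\sigma_{b^i}(S)\big)\big\rfloor,\qquad i=0,\dots,n.
\]
This is a path, because $\sigma_{b^i}(S)\le\sigma_{b^{i+1}}(S)\le b\,\sigma_{b^i}(S)$.

Fix a type $q$, and count each of its jobs by the fraction processed on each machine. At least a $1/(n+2)$ share of the type goes to a single class or to the spare machines. If it goes to class $i$, then $\sigma_{b^i}(S)\ge b^{q_i}/(n+2)$. If it goes to the spare machines, of which there are fewer than $m$, then $\sigma_1(S)\ge b^{q_0}/(n+2)$. In either case $\rho_i\ge q_i$ for some $i$.

Thus no path $q$ of rank $n$ satisfies $\rho+\one\le q$. By Lemma~\ref{basic}(b), $\rk(\rho+\one)\ge n+1$, that is, $\rk(\rho)\ge0$. By the same lemma we can choose a path $r(S)\le\rho$ of rank $0$.

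Now take any $k<W_n$ schedules $S_1,\dots,S_k$. By Lemma~\ref{basic}(a), some path $r$ of rank $0$ differs from all of $r(S_1),\dots,r(S_k)$. For each $h$, the paths $r(S_h)$ and $r$ are distinct and have equal rank, so $r(S_h)_i\ge r_i+1$ for some $i$. For this $i$, inequality \eqref{test} gives
\[
\sigma_{b^i}(S_h)\ge\frac{b^{r_i+1}}{n+2}\ge\frac{b}{(n+2)W_n}\,\sigma_{b^i}(T_r).
\]
So none of the $k$ schedules approximates $T_r$ within a smaller factor.
\end{proof}

Theorem~\ref{upper} and Lemma~\ref{lower} together give our main result. For part (c) below, note that $W_n\sim2^n/n$.

\begin{theo}
Let $\mathcal P\in\{Rm(NP),Rm(PP),Rm(FP)\}$. Fix positive integers $k$ and $n$, and let $m\to\infty$. The implied constants in the bounds on $WAR_k$ may depend on $k$ and $n$.
\begin{itemize}
\item[(a)] $WAR_k(\mathcal P)=o(m^{1/n})$ if and only if $k\ge W_n$.
\item[(b)] $WAR_k(\mathcal P)=\Theta(m^{1/n})$ if $(k,n)$ is $(2,4)$ or $(4,5)$, or if $k=W_n-1$ with $n=2$ or $n\ge4$.
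\item[(c)] If $n$ is the largest integer with $W_n\le k$, then
\[
WAR_k(\mathcal P)=\Omega\big(m^{1/(n+1)}\big)\qquad\text{and}\qquad WAR_k(\mathcal P)\le m^{(1-2^{-n})/n}.
\]
For $k\ge2$, this $n$ differs from $\log_2k+\log_2\log_2k$ by at most an absolute constant.
\end{itemize}
\end{theo}

\begin{thebibliography}{99}

\bibitem[Chakrabarty and Swamy(2019)]{CS19}
D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{Proc. 51st ACM Symposium on Theory of Computing}, 2019.

\bibitem[Goel and Meyerson(2006)]{GM06}
A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica} 44, 2006.

\bibitem[Gupta et~al.(2023)]{GMS23}
S. Gupta, J. Moondra and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

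\bibitem[Kolmogorov and Tikhomirov(1959)]{KT59}
A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.

\bibitem[Korff and Stroppel(2010)]{KS10}
C. Korff and C. Stroppel. The $\widehat{\mathfrak{sl}}(n)_k$-WZNW fusion ring: a combinatorial construction and a realisation as quotient of quantum cohomology. \emph{Advances in Mathematics} 225, 2010.

\bibitem[Kumar and Kleinberg(2006)]{KK06}
A. Kumar and J. Kleinberg. Fairness measures for resource allocation. \emph{SIAM Journal on Computing} 36, 2006.

\bibitem[Proctor(1982)]{P82}
R. A. Proctor. Solution of two difficult combinatorial problems with linear algebra. \emph{American Mathematical Monthly} 89, 1982.

\bibitem[Saxena et~al.(2007)]{SSS07}
N. Saxena, S. Severini and I. E. Shparlinski. Parameters of integral circulant graphs and periodic quantum dynamics. \emph{International Journal of Quantum Information} 5, 2007.

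\bibitem[Sloane(2002)]{S02}
N. J. A. Sloane. On single-deletion-correcting codes. In \emph{Codes and Designs}, de Gruyter, 2002.

\bibitem[Stanley(1980)]{S80}
R. P. Stanley. Weyl groups, the hard Lefschetz theorem, and the Sperner property. \emph{SIAM Journal on Algebraic and Discrete Methods} 1, 1980.

\bibitem[Wan(2013)]{W13}
L. Wan. Simultaneous approximation for scheduling problems. arXiv:1304.4073, 2013.

\end{thebibliography}
\end{document}
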